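# Approximation Thresholds for Quick-Commerce Assortment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quick-commerce store serves walk-in customers, who see every stocked product, and online segments, each of which is shown a personalized subset. Chen, He, Rong and Wang (2024) formulated this assortment problem under the multinomial logit model, proved it NP-hard, and solved it by integer programming. We study how well it can be approximated when the store assortment is unrestricted. We give one randomized algorithm whose approximation ratio is optimal, up to an arbitrarily small loss, for every class of matroid-constrained online segments that is closed under cloning products. The optimal ratio is the value of a scaling problem, and exceeding it is NP-hard. For arbitrary matroids and personalized prices, this threshold lies between $3/4$ and $10/13$. When each online segment earns the same revenue from all products it considers, the threshold is $0.78659\ldots$, with or without display constraints. For two-stage Luce segments, we show that the threshold is exactly $1/2$.

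*Key words:* quick commerce; assortment optimization; multinomial logit model; randomized rounding; hardness of approximation

## 1. Introduction

Retailers that promise delivery within the hour often fill online orders from the shelves of an ordinary store. The two channels then compete over what is stocked. An additional product never hurts the online channel, because the app can hide it. It can hurt the offline channel, because a walk-in customer may buy it in place of a more profitable item.

Chen et al. (2024) capture this conflict in the quick-commerce assortment problem (QAP), in which every segment follows its own multinomial logit (MNL) model. They prove NP-hardness by a reduction from Partition and develop convex hull formulations that solve large random instances quickly. They identify approximation as the other way to attack the problem, but do not pursue it.

Their results leave a wide range of possibilities. Optimizing for whichever channel is worth more earns half of the optimal revenue, while a reduction from Partition does not even exclude a fully polynomial approximation scheme. In this paper, we ask what fraction of the optimal revenue can be guaranteed in polynomial time.

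### 1.1 Contribution

Our results are as follows.

1. We associate a number $\rho(\mathcal C)$ with every class $\mathcal C$ of online segments. Theorem 1 shows that it is the approximation threshold of QAP whenever $\mathcal C$ has matroid display constraints and is closed under cloning. The same algorithm is optimal for all these classes.
2. We prove a new lower bound on the revenue of a matroid-constrained MNL segment under random product availability (Lemma 6). It gives a $3/4$-approximation for any number of segments, arbitrary personalized prices and arbitrary matroids. The best possible ratio is at most $10/13\approx0.769$ (Theorem 3).
3. We compute the threshold for segments with submodular revenue (Theorem 2) and for the two-stage Luce model (Theorem 4). We also show that QAP has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$, even with no operational constraints and a common price vector (Corollary 1).

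| Online segments | Achievable ratio | NP-hard to exceed |
|---|---|---|
| Any matroids, any prices | $\rho(\mathcal M)-\varepsilon$ | $\rho(\mathcal M)\in(3/4,\,10/13]$ |
| One price per segment, with or without matroids | $\rho_0-\varepsilon$ | $\rho_0=0.78659\ldots$ |
| Two-stage Luce | $1/2$ | $1/2$ |
| No display constraints, any prices | $3/4$ | $\rho_0$ |

The first three rows are tight. We do not have a closed form for $\rho(\mathcal M)$, and we do not close the gap in the last row.

### 1.2 Literature Review

The closest work is Chen et al. (2024). Besides their MNL results, they show that QAP is polynomially solvable when unconstrained online segments have independent demand, extending Cao et al. (2023). We know of no earlier ratio above $1/2$, and no constant-factor hardness result, for QAP with an unrestricted store assortment.

A related stream replaces the offline segment with a limit on the number of stocked products. El Housni and Topaloglu (2023) introduce that problem and show that it is hard to approximate beyond $1-1/e$. Udwani (2021) obtains $1/2-\varepsilon$ using submodular orders. Ahmadnejadsaein and El Housni (2025) show that the optimal MNL revenue function has correlation gap two. El Housni and Hennebelle (2026) obtain $1/2$ with personalized prices and display limits. These factor-two bounds do not improve on the elementary guarantee for QAP. Our Lemma 6 refines the correlation gap bound and extends it to all matroids. Its proof borrows Udwani's idea of working from high revenue to low, which we apply to whole assortments.

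Several of our tools come from approximation algorithms. The exponential clock argument is due to Calinescu et al. (2007). Trading two parts of an objective by scaling a fractional solution is familiar from facility location (Guha and Khuller 1999, Li 2013). Our reduction follows the pattern of Feige (1998), which Barman et al. (2021) extend to concave coverage. In QAP, the competing term is itself a nonlinear, nonmonotone revenue function. We show that its worst case under scaling is a convex curve, and this convexity makes the upper and lower bounds meet.

### 1.3 Organization

Section 2 gives the model, and Section 3 states the main theorem. Section 4 presents the algorithm and the reduction. Section 5 evaluates the threshold, and Section 6 concludes. Proofs are in the e-companion that follows the references.

## 2. Model

### 2.1 Formulation

Let $N=\{1,\dots,n\}$ be the set of products. A *segment* consists of rational preference weights $u_j\ge0$, rational prices $r_j\ge0$, and a nonempty family $\mathcal F\subseteq2^N$ of feasible displays that is closed under taking subsets. The no-purchase weight is normalized to one. Write $u(T)=\sum_{j\in T}u_j$ and

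$$R(T)=\frac{\sum_{j\in T}r_ju_j}{1+u(T)},\qquad f(S)=\max\{R(T): T\in\mathcal F,\ T\subseteq S\}.$$

Thus $f(S)$ is the revenue from the best display when the store stocks $S$. For $x\in[0,1]^N$, we also write $R(x)=\sum_jr_ju_jx_j/(1+u\cdot x)$.

Segment $0$ is offline and segments $1,\dots,m$ are online. Given arrival rates $\alpha_i\ge0$, the problem is

$$\mathrm{OPT}=\max_{S\subseteq N}\Phi(S),\qquad \Phi(S)=\alpha_0R_0(S)+\sum_{i=1}^m\alpha_if_i(S).\tag{QAP}$$

This is the model of Chen et al. (2024) with no offline constraint. Rescaling the rates does not affect approximation ratios, so we do not require them to sum to one.

The offline segment is always arbitrary. We consider four classes of online segments.

- $\mathcal M$: the family $\mathcal F$ is a matroid, given by an independence oracle. Display limits and category quotas are examples.
- $\mathcal U\subseteq\mathcal M$: there is no constraint, so $\mathcal F=2^N$.
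- $\mathcal S\subseteq\mathcal M$: the function $f$ is submodular.
- $\mathcal L$: the family $\mathcal F$ consists of the antichains of a partial order. This is the two-stage Luce model of Echenique and Saito (2019).

The class $\mathcal S$ contains every matroid segment whose products of positive weight share one price $r$. In that case $f=rW/(1+W)$, where $W$ is a weighted rank function, and an increasing concave function of $W$ is submodular. The class also contains segments with one display slot and arbitrary prices.

For all four classes, $f(S)$ and an optimal display can be computed in polynomial time (Megiddo 1979, Flores et al. 2017).

### 2.2 A best-of-two policy

Stocking an optimal offline assortment maximizes the first term of $\Phi$, and stocking $N$ maximizes the second. The better of the two therefore earns at least $\mathrm{OPT}/2$. Convexifying each segment separately cannot certify a better ratio.

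**Example 1.** Take a product $*$ of price $n$ and $n$ products of price $1$. Offline, $*$ has weight $1$ and the others have weight $n$. One unconstrained online segment gives weight $0$ to $*$ and weight $n$ to the others. Let $\alpha_0=2/n$ and $\alpha_1=1$. Stocking any cheap product makes $R_0\le2$, so $\mathrm{OPT}\le1+4/n$.

Now stock $*$ and give each cheap product the fractional value $1/n$. The offline segment can interpret this as stocking all cheap products with probability $1/n$. The online segment can interpret it as stocking one at random. Together they report at least $2-2/n$. This point is feasible for any relaxation that links convex relaxations of the individual segments only through the store variables, including the continuous relaxation of formulation CH in Chen et al. (2024). ∎

### 2.3 Preliminaries

For a segment and $x\in[0,1]^N$, the *concave closure* of $f$ is

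$$f^+(x)=\max\bigl\{\mathbb E\,R(T):\ T\in\mathcal F\text{ is random},\ \Pr(j\in T)\le x_j\text{ for all }j\bigr\}.$$

For $y\in\mathbb R_+^N$, let $J(y)$ contain each product $j$ independently with probability $1-e^{-y_j}$.

Let $\varphi$ be a partial map from another product set $N'$ to $N$. The *clone* of a segment under $\varphi$ is the following segment on $N'$. A product $j$ in the domain of $\varphi$ has the weight and price of $\varphi(j)$. Other products have weight zero and any price. A display $T$ is feasible if no two of its products have the same image and $\varphi(T)\in\mathcal F$. The clone has revenue function $S\mapsto f(\varphi(S))$.

Cloning creates interchangeable variants of a product, at most one of which is displayed. The classes $\mathcal M$ and $\mathcal S$ are closed under cloning, because the variants become parallel matroid elements and $f(\varphi(\cdot))$ inherits submodularity from a nondecreasing $f$. So is $\mathcal L$, because the variants can be arranged in a chain. The class $\mathcal U$ is not.

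## 3. Threshold framework

A *profile* of a class $\mathcal C$ is a function

$$g(t)=\sum_i\lambda_i\,\mathbb E\,f_i\bigl(J(tx^i)\bigr),\qquad t\ge0,$$

formed from finitely many segments of $\mathcal C$, vectors $x^i\in[0,1]^{N_i}$ on their product sets, and weights $\lambda_i\ge0$ with $\sum_i\lambda_if_i^+(x^i)=1$. It records how much of the fractional online revenue is recovered by stocking products independently at intensity $t$. Every profile is nondecreasing and has a finite limit $g(\infty)\ge1$.

For a class that has a profile, define

$$\rho(\mathcal C)=\inf_{g,\ a\ge0,\ b\ge0}\ \ \sup_{t\ge0}\ \ \frac{\dfrac{a}{1+bt}+g(t)}{\dfrac{a}{1+b}+1},\tag{1}$$

where $g$ ranges over the profiles of $\mathcal C$. The term $a/(1+bt)$ represents offline revenue diluted by the products added at intensity $t$. The denominator is the value promised by the fractional solution. Taking $b=0$ and $a\to\infty$ shows that $\rho(\mathcal C)\le1$.

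**Theorem 1.** *Consider (QAP) with online segments from $\mathcal C$.*

*(a) If $\mathcal C\subseteq\mathcal M$, then for every fixed $\varepsilon>0$, Algorithm 1 runs in polynomial time and returns $S$ with $\mathbb E\,\Phi(S)\ge(\rho(\mathcal C)-\varepsilon)\,\mathrm{OPT}$.*

*(b) If $\mathcal C$ is closed under cloning, then it is NP-hard to approximate $\mathrm{OPT}$ within any constant ratio $\rho'\in(\rho(\mathcal C),1]$.*

Part (b) also excludes randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm does not need to know $\mathcal C$ or $\rho(\mathcal C)$.

## 4. Algorithm and hardness results

### 4.1 Relaxation

Fix $k=\lceil5/\varepsilon\rceil$ and put $\eta=1+1/k$. For a segment and a set $H$ of at most $k$ products, define a box $P(H)$ as follows. If $|H|<k$, it contains only the indicator vector of $H$. If $|H|=k$, then

$$P(H)=\Bigl\{q\in[0,1]^N:\ q_j=1\text{ for }j\in H,\ \ q_j=0\text{ for }j\notin H\text{ with }u_j>\min_{l\in H}u_l\Bigr\}.$$

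Every assortment belongs to such a box: take its $k$ products of largest weight, or all its products if there are fewer. We write $P_0(H)$ for the boxes of the offline segment. Within a box, the fractional revenue $R(q)$ is nearly attainable.

**Lemma 1.** *Let $T$ be a random set with marginals $q\in P(H)$ and $\Pr(j,l\in T)\le q_jq_l$ for $j\ne l$. Then $\mathbb E\,R(T)\ge R(q)/\eta$.*

Combining this with disjunctive programming (Balas 1998) lets us optimize the online concave closures. Write $\Lambda(x)=\sum_{i=1}^m\alpha_if_i^+(x)$.

**Lemma 2.** *Suppose that the online segments belong to $\mathcal M$. Given a nonempty polytope $P\subseteq[0,1]^N$ by explicit rational inequalities, one can find $x\in P$ with $\Lambda(x)\ge\eta^{-2}\max_P\Lambda$ in polynomial time for fixed $k$.*

We apply Lemma 2 to $P=\{x\in P_0(B):R_0(x)\ge v\}$, where $B$ and $v$ are guessed. The revenue condition is linear after clearing its denominator. These guesses rule out the fractional solution of Example 1.

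### 4.2 Rounding

For $x\in P_0(B)$, an intensity $t\ge0$ and a price $\theta\ge0$, define

$$p_j(t,\theta)=\begin{cases}1&\text{if }j\in B,\text{ or if }x_j>0\text{ and }r_{0j}>\theta,\\ 1-e^{-tx_j}&\text{otherwise.}\end{cases}$$

This vector also belongs to $P_0(B)$. The next lemma explains why the offline segment enters (1) through only two parameters.

**Lemma 3.** *For every $x\in P_0(B)$, there is $b\in[0,n]$ with the following property. For every $t\ge0$, some $\theta\in\{0,r_{01},\dots,r_{0n}\}$ satisfies*

$$R_0\bigl(p(t,\theta)\bigr)\ge R_0(x)\,\frac{1+b}{1+bt}.$$

We use two grids of polynomial size.

- Let $v_{\min}$ be the smallest positive value of $r_{0j}u_{0j}$, divided by $1+\sum_ju_{0j}$. The grid $\mathcal V$ consists of $0$ and the numbers $v_{\min}\eta^\ell\le\max_jr_{0j}$, for $\ell=0,1,\dots$. If there is no positive value, then $\mathcal V=\{0\}$.
- Let $x_{\min}$ be the smallest positive coordinate of $x$, or $1$ if $x=0$. The grid $\mathcal T(x)$ consists of the numbers $\eta^\ell/(kn)$, for $\ell=0,1,\dots$, up to the first that is at least $kn/x_{\min}$.

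**Algorithm 1 (scaled rounding).**

1. For each $B\subseteq N$ with $|B|\le k$ and each $v\in\mathcal V$, apply Lemma 2 to $\{x\in P_0(B):R_0(x)\ge v\}$ if it is nonempty.
2. For each resulting $x$, each $t\in\mathcal T(x)$ and each $\theta\in\{0,r_{01},\dots,r_{0n}\}$, sample an assortment that contains each $j$ independently with probability $p_j(t,\theta)$.
3. Return the sampled assortment with the largest value of $\Phi$.

### 4.3 Reduction

A *label cover* instance consists of a bipartite graph $(C,V,E)$, label sets $\Sigma$ for $C$ and $\Sigma'$ for $V$, and a map $\pi_{cv}:\Sigma\to\Sigma'$ for each edge. An edge is satisfied if its map sends the label of $c$ to the label of $v$. We use the following known result.

**Label cover theorem** (Arora et al. 1998, Raz 1998; see Feige 1998). *For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies at most a $\delta$ fraction. This holds for simple biregular graphs whose degrees and label sets are bounded in terms of $\delta$.*

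Fix $a,b$ and a profile $g$ with data $(f_i,x^i,\lambda_i)$. Let $n_0=\max_i|N_i|$, and let $\mathcal D_i$ be a distribution attaining $f_i^+(x^i)$. Replacing $x^i$ by the marginals of $\mathcal D_i$ preserves $f_i^+(x^i)$ and can only lower $g$, so assume that these marginals equal $x^i$. By making $n_0$ copies of each vertex of $C$, assume also that every $v\in V$ has at least $n_0$ neighbors.

*Products.* There is a product $*$ and a product $(c,\ell)$ for every $c\in C$ and $\ell\in\Sigma$.

*Offline segment.* Product $*$ has weight $1$ and a large price $\Omega$. Every other product has weight $2b/|C|$ and price $1$. Set $\alpha_0=2a/\Omega$.

*Online segments.* Fix $v\in V$ and an index $i$. Independently for each $s\in\Sigma'$, draw $T_s\sim\mathcal D_i$ and an independent uniformly random injection $\iota_s$ from $N_i$ to the neighbors of $v$. An outcome $\omega$ of this experiment defines a partial map by

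$$\varphi(c,\ell)=j\quad\text{if }cv\in E\text{ and, for }s=\pi_{cv}(\ell),\quad j\in T_s\text{ and }\iota_s(j)=c.$$

For every $v$, $i$ and $\omega$, include the clone of segment $i$ under $\varphi$, with arrival rate $\lambda_i\Pr(\omega)/|V|$.

A satisfying labeling lets each clone see a sample from $\mathcal D_i$, and it earns the denominator of (1). If no good labeling exists, the clones at most vertices see essentially independent products. The store can still use different intensities at different vertices. Because $a/(1+bt)$ is convex in $t$, this variation earns no more than the best single intensity.

## 5. Applications

The following certificates bound (1) from above and below.

**Lemma 4.** *(a) If some profile of $\mathcal C$ satisfies $g(t)\le abt/(1+bt)$ for all $t\ge0$, where $a,b>0$, then $1/\rho(\mathcal C)\ge1/a+1/(1+b)$.*

*(b) Suppose that finitely many weights $\mu_h\ge0$ and intensities $t_h\in(0,\infty]$ satisfy $\sum_h\mu_hg(t_h)\ge1$ for every profile of $\mathcal C$. Then $1/\rho(\mathcal C)\le\max_{\beta\in[0,1]}\Psi(\beta)$, where*

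$$\Psi(\beta)=1-\beta+\sum_h\mu_h\frac{\beta t_h}{1-\beta+\beta t_h}$$

*and the fraction is read as $1$ when $t_h=\infty$.*

### 5.1 Submodular online revenue

The next lemma is the exponential clock bound of Calinescu et al. (2007), stated for a general intensity.

**Lemma 5.** *Let $F$ be nondecreasing and submodular, and let $T$ be a random set with marginals at most $x$. Then*

$$\mathbb E\,F(J(tx))\ge e^{-t}F(\emptyset)+(1-e^{-t})\,\mathbb E\,F(T).$$

**Theorem 2.** *The approximation threshold for $\mathcal S$ is*

$$\rho(\mathcal S)=\rho_0:=\inf_{a,b\ge0}\ \sup_{t\ge0}\ \frac{a/(1+bt)+1-e^{-t}}{a/(1+b)+1},$$

*and $0.78659<\rho_0<0.78660$.*

### 5.2 Arbitrary prices and matroids

With arbitrary prices, $f$ need not be submodular. We use the following substitute for Lemma 5, which retains the whole distribution of revenues in the concave closure.

**Lemma 6.** *Consider a segment in $\mathcal M$ and $x\in[0,1]^N$, and let $G(t)=\mathbb E\,f(J(tx))$. There is a nonincreasing step function $z:[0,1]\to[0,G(\infty)]$ with $\int_0^1z=f^+(x)$ such that*

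$$G(t)\ge\int_0^Q te^{-t(Q-q)}z(q)\,dq\qquad\text{for all }t>0\text{ and }Q\in[0,1].\tag{2}$$

*Consequently, every nonnegative, continuous, piecewise smooth $\psi$ on $[0,Q]$ with $\psi'\le t\psi$ satisfies*

$$\int_0^Q\psi z\le\Bigl(\frac{\psi(0)}t+\int_0^Q\psi\Bigr)G(t).\tag{3}$$

Taking $\psi\equiv1$ and $Q=1$ gives $G(t)\ge\frac t{1+t}f^+(x)$, which recovers the factor-two correlation gap at $t=1$. The lemma is stronger because the same $z$ works for all $t$. We can therefore collect rare, large revenues at high intensities and common, small revenues at low ones.

**Theorem 3.** *The approximation threshold for $\mathcal M$ is $\rho(\mathcal M)$, and $3/4<\rho(\mathcal M)\le10/13$. Exceeding $10/13$ is NP-hard even for partition matroids.*

### 5.3 No display constraints

Although $\mathcal U$ is not closed under cloning, the hard instances behind Theorem 2 need no display constraints.

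**Corollary 1.** *With online segments from $\mathcal U$, (QAP) has a randomized $3/4$-approximation. Exceeding $\rho_0$ is NP-hard, even when all segments share one price vector and all products but one have price $1$. If each online segment has a single price on its products of positive weight, the threshold is exactly $\rho_0$.*

### 5.4 Two-stage Luce model

Chen et al. (2024) give a compact convex hull description for a two-stage Luce segment, and their experiments show only a moderate increase in solution time over MNL. In the worst case, the two models differ sharply.

**Theorem 4.** *We have $\rho(\mathcal L)=1/2$. It is NP-hard to improve on the ratio of the best-of-two policy by any constant, even when all segments share one price vector.*

## 6. Conclusion

We have characterized the approximability of quick-commerce assortment planning with matroid display constraints. One algorithm, which scales and rounds a fractional solution, attains the threshold for every such class closed under cloning.

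Three questions remain. The first is the value of $\rho(\mathcal M)$ within $(3/4,10/13]$. The second is the threshold for $\mathcal U$ with arbitrary prices, which lies in $[\rho(\mathcal M),\rho_0]$. The third is computational: our enumeration takes $n^{O(1/\varepsilon)}$ steps, and it would be useful to know whether branching on the offline revenue alone strengthens integer programming formulations in practice.

## EC.1. Proofs

### EC.1.1 Proof of Lemma 1

Fix $j$ with $q_j>0$. The correlation assumption gives

$$\mathbb E[1+u(T)\mid j\in T]\le1+u\cdot q+u_j(1-q_j).$$

If $q_j<1$, then $|H|=k$ and $u_j\le u(H)/k\le u\cdot q/k$. Thus the right side is always at most $\eta(1+u\cdot q)$. By Jensen's inequality,

$$\mathbb E\,R(T)=\sum_{j:\,q_j>0}r_ju_jq_j\,\mathbb E\Bigl[\frac1{1+u(T)}\Bigm|j\in T\Bigr]\ge\frac{R(q)}\eta.\qquad∎$$

### EC.1.2 Proof of Lemma 2

We use two known facts about the polytope $\operatorname{conv}(\mathcal F)$ of a matroid. It has a polynomial-time separation algorithm (Cunningham 1984). Moreover, every point $q$ in it is the marginal vector of a random $T\in\mathcal F$ with $\Pr(j,l\in T)\le q_jq_l$ for $j\ne l$ (Chekuri et al. 2010).

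Fix an online segment. For $|H|\le k$ and $U\in\{1,\eta,\eta^2,\dots\}$ with $U\le\eta(1+u(N))$, let

$$Q_{H,U}=\{q\in\operatorname{conv}(\mathcal F)\cap P(H):1+u\cdot q\le U\}.$$

Discard the empty sets. Define $\hat f(x)$ as the value of the linear program

$$\max\ \sum_{H,U}\frac1U\sum_jr_ju_jw^{H,U}_j\quad\text{s.t.}\quad w^{H,U}\in\nu_{H,U}Q_{H,U},\quad \nu\ge0,\quad\sum_{H,U}\nu_{H,U}=1,\quad\sum_{H,U}w^{H,U}\le x.$$

Each $T\in\mathcal F$ lies in some $Q_{H,U}$ with $U\le\eta(1+u(T))$. Grouping the sets of an optimal distribution accordingly gives $\hat f\ge f^+/\eta$.

Conversely, take a feasible $(\nu,w)$. Choose $(H,U)$ with probability $\nu_{H,U}$, and round $q=w^{H,U}/\nu_{H,U}$ using the second fact. The resulting set has marginals at most $x$. By Lemma 1, its conditional expected revenue is at least $R(q)/\eta\ge\sum_jr_ju_jq_j/(\eta U)$. Hence $f^+\ge\hat f/\eta$.

It therefore suffices to maximize $\sum_i\alpha_i\hat f_i(x)$ over $P$. This is one linear program with polynomially many variables. Its constraints $w\in\nu Q$ are the homogenized inequalities of $Q$ and can be separated in polynomial time. The ellipsoid method solves it (Grötschel et al. 1988). ∎

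### EC.1.3 Proof of Lemma 3

Drop the offline subscript and put $\bar R=R(x)$. If $\bar R=0$, take $b=0$. Otherwise, define

$$W=1+u\cdot x,\qquad D(\theta)=\sum_{j\notin B}u_jx_j(\theta-r_j)^+,\qquad\beta=\frac{D(\bar R)}{\bar RW}.$$

We have $\beta W\le\sum_{j\notin B}u_jx_j\le n\,u(B)$ and $(1-\beta)W\ge1+u(B)$. Hence $b=\beta/(1-\beta)$ lies in $[0,n]$. Given $t$, put

$$\theta=\frac{\bar R}{1+\beta(t-1)}=\bar R\,\frac{1+b}{1+bt}.$$

The function $D(\theta)/\theta$ is nondecreasing. Since $\theta\le\bar R$ for $t\ge1$ and $\theta\ge\bar R$ for $t\le1$, in both cases

$$(t-1)D(\theta)\le(t-1)\beta W\theta.$$

Let $p=p(t,\theta)$. On $B$ we have $p_j=x_j$. Outside $B$, we have $p_j\ge x_j$ if $r_j>\theta$, and $p_j\le tx_j$ otherwise. Therefore

$$\begin{aligned}\sum_ju_jp_j(r_j-\theta)-\theta&\ge\sum_ju_jx_j(r_j-\theta)-\theta-(t-1)D(\theta)\\&\ge W\bigl(\bar R-\theta-(t-1)\beta\theta\bigr)=0.\end{aligned}$$

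This says that $R(p)\ge\theta$. Rounding $\theta$ down to the nearest element of $\{0,r_1,\dots,r_n\}$ leaves $p$ unchanged. ∎

### EC.1.4 Proof of Theorem 1(a)

The running time follows from Lemma 2 and the sizes of the grids.

Let $S^*$ be optimal. Consider the iteration in which $P_0(B)$ contains $S^*$ and $R_0(S^*)/\eta\le v\le R_0(S^*)$. The indicator vector of $S^*$ is feasible in that iteration, so the computed $x$ satisfies

$$\alpha_0R_0(x)+\Lambda(x)\ge\eta^{-2}\,\mathrm{OPT}.\tag{4}$$

Take $b$ from Lemma 3. Put $A=\alpha_0R_0(x)(1+b)$ and $G(t)=\sum_{i=1}^m\alpha_i\,\mathbb E\,f_i(J(tx))$. Each $f_i$ is nondecreasing and $p_j(t,\theta)\ge1-e^{-tx_j}$. By Lemmas 1 and 3, for each $t\in\mathcal T(x)$ some sampled assortment therefore has expected revenue at least

$$\eta^{-1}\Bigl(\frac A{1+bt}+G(t)\Bigr).$$

Restricting $t$ to the grid loses at most another factor $\eta$. Indeed, if $t$ is at most the largest grid point, round it up to a grid point $t'$. Then $G(t')\ge G(t)$, and $1+bt'\le\eta(1+bt)$ because $b\le n$. Otherwise, round $t$ down to the largest grid point $t'$. The offline term does not decrease, and $J(t'x)$ equals the support of $x$ with probability at least $1-ne^{-kn}\ge1/\eta$.

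The expected maximum of the sampled revenues is at least the maximum of their expectations. Thus

$$\mathbb E\,\Phi(S)\ge\eta^{-2}\sup_{t\ge0}\Bigl(\frac A{1+bt}+G(t)\Bigr)\ge\eta^{-2}\rho(\mathcal C)\Bigl(\frac A{1+b}+\Lambda(x)\Bigr).$$

If $\Lambda(x)>0$, the last inequality holds because $G/\Lambda(x)$ is a profile. If $\Lambda(x)=0$, it follows by taking $t=1$.

By (4), the ratio is at least $\eta^{-4}\rho(\mathcal C)\ge\rho(\mathcal C)-4/k$. Sampling each assortment with finite precision, within total variation distance $1/k$, costs at most $\mathrm{OPT}/k$ more. ∎

### EC.1.5 Proof of Theorem 1(b)

Choose $g,a,b$ such that

$$\Gamma:=\sup_{t\ge0}\Bigl(\frac a{1+bt}+g(t)\Bigr)<\rho'\Bigl(\frac a{1+b}+1\Bigr),$$

and apply the construction of Section 4.3. For fixed $\delta$, there are constantly many online segments per vertex $v$, each with a constant number of products in the domain of $\varphi$. The construction therefore takes polynomial time. All its online segments belong to $\mathcal C$.

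For an assortment $S$, let $S_c=\{\ell:(c,\ell)\in S\}$ and $\tau=|C|^{-1}\sum_c|S_c|$. If $*\in S$, then

$$\alpha_0R_0(S)=\frac{2a}\Omega\cdot\frac{\Omega+2b\tau}{2+2b\tau}\in\Bigl[\frac a{1+b\tau},\ \frac a{1+b\tau}+\frac{2a}\Omega\Bigr].\tag{5}$$

The upper bound also holds if $*\notin S$. The online revenue is the average over $v\in V$ of

$$O_v=\sum_i\lambda_i\,\mathbb E_\omega\,f_i(\varphi(S)).$$

*Completeness.* Suppose that labels $(\ell_c)$ and $(s_v)$ satisfy every edge. Stock $*$ and all products $(c,\ell_c)$. Then $\tau=1$, and $\varphi(S)=T_{s_v}$ for every clone at $v$. Hence $O_v\ge1$ and $\Phi(S)\ge a/(1+b)+1$.

*Soundness.* Suppose that every labeling satisfies at most a $\delta$ fraction of the edges, and fix any $S$. Let $\tau_v$ be the average of $|S_c|$ over the neighbors of $v$. By biregularity, the average of the $\tau_v$ is $\tau$. Let $p_v(s)$ be the fraction of neighbors $c$ of $v$ with $s\in\pi_{cv}(S_c)$. Then

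$$\sum_sp_v(s)\le\tau_v.\tag{6}$$

Put $K=g(\infty)=\sum_i\lambda_if_i(\operatorname{supp}x^i)$. Since $\varphi(S)\subseteq\operatorname{supp}x^i$, we always have $O_v\le K$. For constants $M,\gamma>0$, divide the vertices into three groups.

**Case 1: $\tau_v>M$.** Here $O_v\le g(\tau_v)+K-g(M)$.

**Case 2: $\tau_v\le M$ and $\max_sp_v(s)>\gamma$.** Label each such $v$ by a maximizing $s$. Label each $c$ by a uniformly random element of $S_c$, and assign any remaining labels arbitrarily.

By Markov's inequality, at most a $\gamma/2$ fraction of the neighbors of $v$ have $|S_c|>2M/\gamma$. Thus at least a $\gamma/2$ fraction have both $|S_c|\le2M/\gamma$ and $s\in\pi_{cv}(S_c)$. Each corresponding edge is satisfied with probability at least $\gamma/(2M)$. The vertices in this case therefore form at most a $4M\delta/\gamma^2$ fraction of $V$.

**Case 3: $\tau_v\le M$ and $\max_sp_v(s)\le\gamma$.** Fix $i$. The set $\varphi(S)$ is the union of the independent random sets

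$$I_s=\{j\in T_s:\ s\in\pi_{cv}(S_c)\text{ for }c=\iota_s(j)\},\qquad s\in\Sigma'.$$

Write $p=p_v(s)$. Since $\iota_s$ is a uniform injection, $\Pr(j\in I_s)=px^i_j$ and $\Pr(j,l\in I_s)\le p^2$ for $j\ne l$.

For both $I_s$ and $J(px^i)$, the probability of equaling $\{j\}$ lies in $[px^i_j-n_0p^2,\ px^i_j]$, and the probability of having two or more elements is at most $n_0^2p^2$. Their total variation distance is therefore at most $2n_0^2p^2$.

A union of independent sets $J(p_v(s)x^i)$ has the law of $J\bigl(\sum_sp_v(s)\,x^i\bigr)$. Also, $\sum_sp_v(s)^2\le\gamma M$. Using (6) and the monotonicity of $g$, we obtain

$$O_v\le g(\tau_v)+2n_0^2\gamma MK.$$

Combining the three cases with (5) gives

$$\Phi(S)\le\frac a{1+b\tau}+\frac1{|V|}\sum_vg(\tau_v)+\Delta,$$

where

$$\Delta=\frac{2a}\Omega+K-g(M)+2n_0^2\gamma MK+\frac{4M\delta K}{\gamma^2}.$$

By convexity of $t\mapsto a/(1+bt)$,

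$$\Phi(S)\le\frac1{|V|}\sum_v\Bigl(\frac a{1+b\tau_v}+g(\tau_v)\Bigr)+\Delta\le\Gamma+\Delta.$$

Choose $\Omega$ and $M$ large, then $\gamma$ small, and then $\delta$ small, so that $\Gamma+\Delta<\rho'(a/(1+b)+1)$. This gives the required gap.

Finally, $b$, $\alpha_0$ and the numbers $\lambda_i\Pr(\omega)$ are constants independent of the size of the instance. Replacing them by sufficiently close rationals changes every $\Phi(S)$ by a factor arbitrarily close to one, which preserves the gap. ∎

### EC.1.6 Proof of Lemma 4

(a) The numerator in (1) is at most $a$ for every $t$. Hence $\rho(\mathcal C)\le a/(a/(1+b)+1)$.

(b) Let $\kappa=\max\Psi$, so that $\sum_h\mu_h=\Psi(1)\le\kappa$. Fix $g,a,b$ and put $\beta=b/(1+b)$. Sum the numerator of (1) with weight $\mu_h$ at $t_h$ and weight $\kappa-\sum_h\mu_h$ at $0$. For $t_h=\infty$, use $g(\infty)$, which is at most the supremum of the numerator. The sum is at least

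$$a\bigl(\kappa-\Psi(\beta)+1-\beta\bigr)+1\ge\frac a{1+b}+1.$$

The weights total $\kappa$, so the supremum in (1) is at least $1/\kappa$. ∎

### EC.1.7 Proof of Lemma 5

Generate $J_t=J(tx)$ by adding each $j$ at an independent exponential time of rate $x_j$. Take $T$ independent of these times. Submodularity and monotonicity give

$$\frac d{dt}\mathbb E\,F(J_t)=\sum_jx_j\,\mathbb E[F(J_t\cup\{j\})-F(J_t)]\ge\mathbb E[F(J_t\cup T)-F(J_t)]\ge\mathbb E\,F(T)-\mathbb E\,F(J_t).$$

Integrating proves the claim. ∎

### EC.1.8 Proof of Theorem 2

By Lemma 5, every profile of $\mathcal S$ is at least $1-e^{-t}$. A segment with one product and $x=1$ has exactly this profile. Thus $\rho(\mathcal S)=\rho_0$, and Theorem 1 shows that it is the threshold.

For the lower estimate, apply Lemma 4(b) with the single intensity $2$ and weight $\mu=1/(1-e^{-2})$. Then $\Psi(\beta)=1-\beta+2\mu\beta/(1+\beta)$, so

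$$1/\rho_0\le1+\bigl(\sqrt{2\mu}-1\bigr)^2<1.271303.$$

For the upper estimate, let $b=(e^2-3)/4$. The logarithmic derivative of $(1-e^{-t})(1+bt)/(bt)$ has the sign of $b-(e^t-1-t)/t^2$. This expression is decreasing and vanishes at $t=2$. Hence Lemma 4(a) applies with $a=(1-e^{-2})(1+2b)/(2b)$, and

$$1/\rho_0\ge\frac1a+\frac1{1+b}>1.271297.\qquad∎$$

### EC.1.9 Proof of Lemma 6

Let a distribution attaining $f^+(x)$ give probabilities $\nu_1,\dots,\nu_L>0$ to sets $T_1,\dots,T_L$, with revenues $z_1\ge\dots\ge z_L$. Deleting a product whose price is below the revenue of its set does not lower that revenue. We may therefore assume that $r_j\ge z_h$ for $j\in T_h$.

Let $z$ take the values $z_1,\dots,z_L$ on consecutive intervals of lengths $\nu_1,\dots,\nu_L$. Then $\int_0^1z=f^+(x)$ and $z\le f(\operatorname{supp}x)=G(\infty)$.

Give each pair $(h,j)$ with $j\in T_h$ the weight

$$w_{hj}=u_j(r_j-z_h)\ge0.$$

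The identity $R(T_h)=z_h$ gives $\sum_{j\in T_h}w_{hj}=z_h$. For a set $A$ of pairs, let $W(A)$ be the largest weight of a subset whose products are distinct and form a feasible display. This is the weighted rank function of a matroid with parallel elements, so it is nondecreasing and submodular.

Select each pair $(h,j)$ independently with probability $1-e^{-t\nu_h}$. Let $A_h$ consist of the selected pairs with first index at most $h$, and let $X$ be the set of products appearing in $A_L$. Then $X$ has the law of $J(tx')$ for some $x'\le x$, so $\mathbb E\,f(X)\le G(t)$. Define

$$Z_h=\min\{z_h,W(A_h)\},\qquad Y_h=\max_{h'\le h}Z_{h'},\qquad Y_0=0.$$

We first show that $f(X)\ge Y_L$. Let $I\subseteq A_h$ attain $W(A_h)$. Since $Z_h\le z_{h'}$ for all $h'\le h$,

$$\sum_{(h',j)\in I}u_j(r_j-Z_h)\ge W(A_h)\ge Z_h.$$

The products of $I$ thus form a feasible display with revenue at least $Z_h$.

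Next we show that

$$\mathbb E[Y_h\mid A_{h-1}]\ge e^{-t\nu_h}Y_{h-1}+(1-e^{-t\nu_h})z_h.\tag{7}$$

If $Y_{h-1}\ge z_h$, this follows from $Y_h\ge Y_{h-1}$. Otherwise, consider the function $A\mapsto\min\{z_h,W(A_{h-1}\cup A)\}$ on the pairs with first index $h$. It is nondecreasing and submodular. Its value on the full set is $z_h$. Its value on the empty set is at least $Y_{h-1}$, because $Y_{h-1}\le W(A_{h-1})$. Lemma 5, applied with the all-ones vector and intensity $t\nu_h$, gives (7).

Let $y(Q)$ be the right side of (2), so that $y(0)=0$ and $y'=t(z-y)$. At the endpoints of the steps of $z$, the function $y$ satisfies the recursion (7) with equality. By induction,

$$y(\nu_1+\dots+\nu_h)\le\mathbb E\,Y_h\le G(t).$$

Since $y$ is monotone on each step, (2) follows.

Finally, substitute $z=y+y'/t$ and integrate by parts:

$$\int_0^Q\psi z=\frac{\psi(Q)y(Q)}t+\int_0^Q\Bigl(\psi-\frac{\psi'}t\Bigr)y.$$

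All coefficients of $y$ are nonnegative. Replacing $y$ by $G(t)$ gives (3). ∎

### EC.1.10 Proof of Theorem 3

Theorem 1 shows that $\rho(\mathcal M)$ is the threshold. It remains to estimate it.

*Lower bound.* We split the constant function $1$ into four nonnegative parts and apply Lemma 6 to each. Take

$$(t_1,t_2,t_3,t_4)=(1.4,\ 3,\ 8,\ \infty),\qquad(q_0,q_1,q_2,q_3)=(1,\ 0.88,\ 0.55,\ 0.25).$$

Start with $d_0\equiv1$ on $[0,1]$. For $h=1,2,3$, put $c_h=d_{h-1}(q_h)$ and define

$$\psi_h(q)=\begin{cases}c_he^{-t_h(q_h-q)}&\text{for }0\le q\le q_h,\\ d_{h-1}(q)&\text{for }q_h\le q\le q_{h-1},\end{cases}\qquad d_h=d_{h-1}-\psi_h\ \text{ on }[0,q_h].$$

By induction, $d_h$ is nonincreasing and vanishes at $q_h$, so it is nonnegative. Each $\psi_h$ is therefore nonnegative and continuous, with $\psi_h'\le t_h\psi_h$. After extension by zero, $\psi_1+\psi_2+\psi_3+d_3=1$ on $[0,1]$.

Apply (3) to each $\psi_h$, and use $z\le G(\infty)$ for $d_3$. This gives $f^+(x)\le\sum_{h=1}^4\mu_hG(t_h)$, where

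$$\mu_h=\frac{c_h}{t_h}+\int_{q_h}^{q_{h-1}}d_{h-1}\quad(h\le3),\qquad\mu_4=\int_0^{q_3}d_3.$$

The weights do not depend on the segment or on $x$. Thus $\sum_h\mu_hg(t_h)\ge1$ for every profile.

Explicitly, $c_1=1$, $c_2=1-e^{-0.462}\approx0.36998$ and $c_3=1-e^{-0.882}-c_2e^{-0.9}\approx0.43562$. Hence

$$\begin{aligned}
\mu_1&=\tfrac1{1.4}+0.12<0.8343,\\
\mu_2&=\tfrac{c_2}3+0.33-\tfrac{c_2}{1.4}<0.1891,\\
\mu_3&=\tfrac{c_3}8+0.3-\tfrac{e^{-0.462}-e^{-0.882}}{1.4}-\tfrac{c_2(1-e^{-0.9})}3<0.1270,\\
\mu_4&=0.25-\tfrac{e^{-0.882}-e^{-1.232}}{1.4}-\tfrac{c_2(e^{-0.9}-e^{-1.65})}3-\tfrac{c_3(1-e^{-2})}8<0.0892.
\end{aligned}$$

Use these four upper bounds as the weights in Lemma 4(b). The function $\Psi$ is concave because every $t_h\ge1$, and

$$\Psi(\tfrac12)=\tfrac12+\tfrac7{12}(0.8343)+\tfrac34(0.1891)+\tfrac89(0.1270)+0.0892<1.3306,$$

$$\Psi'(\tfrac12)=-1+\tfrac{35}{36}(0.8343)+\tfrac34(0.1891)+\tfrac{32}{81}(0.1270)\in(0,\ 0.0032).$$

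The tangent at $1/2$ gives $\max\Psi<1.3322<4/3$. Hence $\rho(\mathcal M)>3/4$.

*Upper bound.* Consider an unconstrained segment with $L$ light products, each of weight $L^{-2}$ and price $5L/4$, and one heavy product of weight $L$ and price $1$. Let every $x_j=1/2$. Offering all light products or only the heavy product, with equal probability, gives

$$f^+(x)\ge\frac98\cdot\frac L{L+1}.$$

Put $w=e^{-t/2}$, and let $\xi$ be $5/4$ times the fraction of light products in $J(tx)$. The revenue is at most $\xi$ if the heavy product is absent, and at most $\max\{\xi,1\}$ if it is present. We have $\mathbb E\,\xi=\frac54(1-w)$ and $\mathbb E|\xi-\mathbb E\,\xi|\le L^{-1/2}$. The heavy product is present independently with probability $1-w$. Therefore

$$G(t)\le(1+L^{-1/2})(1-w)\max\{\tfrac54,\ 1+\tfrac54w\}.$$

We claim that, for all $t>0$,

$$(1-w)\Bigl(1+\frac1t\Bigr)\max\{\tfrac54,\ 1+\tfrac54w\}\le\frac{45}{32}.\tag{8}$$

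For the first term of the maximum, (8) is equivalent to $e^{t/2}(1-t/8)\le1+t$. The two sides agree at $0$, and the derivative of the left side is $e^{t/2}(6-t)/16\le e^2/8<1$.

For the second term, we use

$$-\ln w\ge\frac{3(1-w^2)}{1+4w+w^2}\qquad(0<w\le1).$$

This holds because the difference vanishes at $1$ and has derivative $-(1-w)^4/\bigl(w(1+4w+w^2)^2\bigr)$. Since $t=-2\ln w$, it follows that

$$(1-w)\Bigl(1+\frac1t\Bigr)\Bigl(1+\frac54w\Bigr)\le\frac{28+51w-25w^3}{24(1+w)}.$$

The right side is at most $45/32$ exactly when $69w-100w^3\le23$. The maximum of $69w-100w^3$ on $[0,1]$ is $46\sqrt{0.23}<23$. This proves (8).

Consequently, the profile $G/f^+(x)$ is at most

$$(1+L^{-1/2})(1+L^{-1})\,\frac54\cdot\frac t{1+t}.$$

Apply Lemma 4(a) with $b=1$ and let $L\to\infty$. We obtain $1/\rho(\mathcal M)\ge4/5+1/2=13/10$. Clones of an unconstrained segment have partition matroids, so the reduction uses only those. ∎

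### EC.1.11 Proof of Corollary 1

The algorithmic statements follow from Theorems 2 and 3. For hardness, apply the reduction to the segment with one product of price $1$ and weight $L$, taking $x=1$. Its profile is $1-e^{-t}$ for every $L$. Give product $*$ price $\Omega$ and all other products price $1$ in every segment. This is allowed because $*$ has weight zero online.

Each clone earns $L/(L+1)$ if the store contains a product in its domain, and zero otherwise. Removing its display constraint increases this revenue by a factor of at most $1+1/L$. For large $L$, the gap is preserved. The resulting online segments are unconstrained and have a single price on their products of positive weight. ∎

### EC.1.12 Proof of Theorem 4

For every class, the supremum of the numerator in (1) is at least $\max\{a,1\}$. Hence $\rho(\mathcal L)\ge1/2$.

For the reverse inequality, take $L$ layers of $L^3$ products each. Every product has price $1$ and weight $L^{-4}$, and it dominates all products in lower layers. The feasible displays are the subsets of a single layer. With $x_j=1/L$, offering a uniformly random layer gives $f^+(x)\ge1/(L+1)$.

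Let $\xi_h$ be the fraction of layer $h$ contained in $J(tx)$. Then $f(J(tx))\le L^{-1}\max_h\xi_h$. Since $\mathbb E\,\xi_h\le t/L$ and $\operatorname{Var}\xi_h\le L^{-3}$,

$$\mathbb E\max_h\xi_h\le\frac tL+\Bigl(\sum_h\operatorname{Var}\xi_h\Bigr)^{1/2}\le\frac{t+1}L.$$

The profile of this segment therefore satisfies

$$g(t)\le\Bigl(1+\frac1L\Bigr)\min\Bigl\{1,\frac{t+1}L\Bigr\}.$$

Take $a=1$ and $b=L^{-1/3}$, and let $L\to\infty$. For $t\le L^{2/3}$ the online term is $o(1)$, and for $t\ge L^{2/3}$ the offline term is $o(1)$. The numerator of (1) is thus at most $1+o(1)$, uniformly in $t$, while the denominator tends to $2$. Hence $\rho(\mathcal L)=1/2$.

Theorem 1(b) gives the hardness result, with common prices assigned as in the proof of Corollary 1. The best-of-two policy attains the ratio $1/2$. ∎
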